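# Detection Boundaries for the Adjacent Deviation Ratio in High-Dimensional Gaussian Data with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjacent deviation subspace (ADS) test of Yu, Feng and Zhu (2025) looks for mean changes by maximizing a ratio of quadratic forms in $D$ basis coefficients. This paper asks how large the population ratio must be for detection to be possible when $D$ is comparable with the sample size $n$. We assume independent Gaussian coefficient vectors with a common unknown covariance, $D/n\to c\in(0,1)$, and an ADS of dimension $o(n)$. First, we find the Tracy–Widom null limit of the maximized ratio and, for a one-dimensional ADS, its phase transition. Second, we construct one test that is consistent whenever some projection has limiting lag-$h$ ratios $\rho_h$ with $2\sum_{h\ge1}\rho_h^2>c/(1-c)$. Third, we show that this test attains the exact minimax boundary for the lag-one ratio when the number of changes is unrestricted. For $c\le1/3$ the boundary is $\sqrt{c/\{2(1-c)\}}$. The same test attains the exact threshold for a mean that switches between two states, when the switching probability is at most $1/10$ and the signal fraction is at most $1/3$.

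## 1 Introduction

Functional observations are usually analyzed through their coefficients in a basis (Ramsay and Silverman, 2005). A large basis avoids truncation bias, but its covariance matrix is hard to estimate. A few hundred curves, each with a hundred coefficients, already lie outside fixed-dimensional theory.

Tests for a change in a functional mean have been built on principal components (Berkes et al., 2009) and on the full $L^2$ norm (Aue et al., 2018). Recent scan statistics also adjust for a large unknown covariance (Zhao and Feng, 2026; Li, 2026). All of these compare long stretches of data. When changes are frequent, the evidence must be pooled across them. Even with known covariance, locating a dense change between segments of length $L$ requires, in the worst case, that $L$ times the squared jump be at least of order $\sqrt{D\log(n/L)}$ (Pilliat et al., 2023).

Yu, Feng and Zhu (2025) pool the changes through the ADS, the span of all jumps. They subtract a difference-based noise covariance from the sample covariance, and maximize the resulting signal-to-noise quotient on half of the data. Two questions arise when the basis is large. When does the maximizing direction carry information? And how large must the population quotient be before any test can succeed?

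In this paper, we answer both questions for Gaussian coefficients with a common unknown covariance, $D/n\to c\in(0,1)$, and an ADS of dimension $o(n)$. For a one-dimensional ADS, we find the exact point at which the maximizing direction becomes informative. We then replace first differences by a family of weighted contrasts. The resulting test attains the minimax boundary for the quotient when the number of changes is unrestricted. It also attains the exact threshold for two-state switching, in the parameter range given in the abstract, without knowing the switching rate.

The closest earlier results assume that either the covariance or the segmentation is known. With isotropic noise, Zhang and Weinberger (2022) and Karagulyan and Ndaoud (2024) obtained estimation rates for the switching model, and Li et al. (2017) found a phase transition for lag-one autocovariance matrices. With unknown covariance and a known design, sharp transitions are given by Bao et al. (2019) and Johnstone and Onatski (2020). Davis et al. (2021) allow an unknown covariance and unknown labels, but their labels are independent and their polynomial-time method needs about $D^2$ observations. To our knowledge, no exact boundary was available for frequent changes with unknown locations and unknown covariance.

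Several of our tools are borrowed. Optimizing the weights of a spectral method is an idea from phase retrieval (Mondelli and Montanari, 2019). The same kind of transition occurs there for orthonormal designs (Dudeja et al., 2020; Maillard et al., 2020). Our null bound uses Gordon's (1988) comparison theorem, and our lower bounds use the second moment method for spiked models (Perry et al., 2018).

Section 2 defines the ratio and studies its sample version. Section 3 constructs the weighted test, Section 4 derives the boundaries, and Section 5 discusses limitations. The paper is theoretical, and the proofs are collected in the Supplementary Material below.

## 2 Adjacent Deviation Ratio

### 2.1 Notation and Problem Setup

Let $Y_i\in\mathbb R^D$ be the coefficient vector of the $i$th curve. The following assumptions hold throughout.

**Assumption 2.1.** The vectors $Y_i\sim\mathcal N(\mu_i,\Sigma)$, $1\le i\le n$, are independent, and $\Sigma$ is positive definite and unknown.

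**Assumption 2.2.** $D/n\to c\in(0,1)$.

**Assumption 2.3.** The ADS, $\operatorname{Span}\{\mu_{i+1}-\mu_i:1\le i<n\}$, has dimension $q\le q_n$, where $1\le q_n=o(n)$.

The means and $\Sigma$ may depend on $n$, and the eigenvalues of $\Sigma$ may decay at any rate. The null hypothesis is $H_0:\mu_1=\dots=\mu_n$. Put
$$\kappa=\frac c{1-c},\qquad b=\sqrt{c(2-c)},\qquad r_c=\sqrt{\frac c{2-c}}.$$
An integral with no measure shown is taken against the uniform probability on $[0,\pi]$. For a matrix, $\|\cdot\|$ is the operator norm.

A sequence of tests *detects* a class of alternatives if its largest Type I error plus its largest Type II error tends to zero. The class is *undetectable* if this sum has a positive lower limit for every sequence of tests.

### 2.2 Concept of the Ratio

Let $t_j=\pi j/n$ and define the cosine coefficients
$$X_j=\sqrt{2/n}\sum_{i=1}^n\cos\{t_j(i-1/2)\}\,Y_i,\qquad 1\le j\le n-1 .$$
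They are independent Gaussian vectors with covariance $\Sigma$ and means in the ADS. The sample covariance is $M_n=n^{-1}\sum_jX_jX_j^\top$.

Extend the data to a sequence of period $2n$ by $Y_{2n+1-i}=Y_i$. The cosines are eigenvectors of the symmetrized shift, so for $h\ge1$,
$$\Delta_n^{(h)}:=\frac1n\sum_j\cos(ht_j)X_jX_j^\top=M_n-\frac1{4n}\sum_{i=1}^{2n}(Y_{i+h}-Y_i)(Y_{i+h}-Y_i)^\top. \tag{2.1}$$
Thus $\Delta_n^{(1)}$ is the ADS operator of Yu, Feng and Zhu, and $M_n-\Delta_n^{(1)}$ is their pooled noise covariance.

**Definition 2.1.** The lag-$h$ ratio of a direction $\alpha\ne0$ is
$$\rho_{h,n}(\alpha)=\frac{\alpha^\top E\Delta_n^{(h)}\alpha}{\alpha^\top EM_n\alpha}.$$
The *adjacent deviation ratio* and its sample version are
$$\varrho=\max_\alpha\rho_{1,n}(\alpha),\qquad \hat\varrho=\max_\alpha\frac{\alpha^\top\Delta_n^{(1)}\alpha}{\alpha^\top M_n\alpha}.$$

The quotient used by Yu, Feng and Zhu has the same maximizer, and its maximum is $\hat\varrho/(1-\hat\varrho)$. This maximizer is the first maximum autocorrelation factor of Switzer and Green (1984). We also use the *signal fraction*
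$$\vartheta=\max_\alpha\frac{\alpha^\top\Delta\alpha}{\alpha^\top(\Delta+\Sigma)\alpha},\qquad \Delta=\frac1n\sum_{i=1}^n(\mu_i-\bar\mu)(\mu_i-\bar\mu)^\top .$$

### 2.3 Phase Transition of the Sample Ratio

The first theorem calibrates $\hat\varrho$ without data splitting.

**Theorem 2.1.** Let $b_n=\{(D/n)(2-D/n)\}^{1/2}$. Under $H_0$,
$$\left\{\frac{2b\,n^2}{(1-c)^4}\right\}^{1/3}(\hat\varrho-b_n)$$
converges in distribution to the real Tracy–Widom law.

When the ADS is spanned by one vector $\delta$, let $\alpha^\star\propto\Sigma^{-1}\delta$ and let $\hat\alpha$ attain $\hat\varrho$. Normalize both by $\alpha^\top\Sigma\alpha=1$ and put $\hat\gamma=\hat\alpha^\top\Sigma\alpha^\star$. Then $\hat\gamma^2$ is the fraction of the best signal-to-noise ratio that $\hat\alpha$ retains.

**Theorem 2.2.** Suppose that $q=1$, $\limsup\vartheta<1$, and $\rho_{h,n}(\alpha^\star)\to\rho_h$ for every $h\ge1$.

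1. If $2\sum_{h\ge1}r_c^h\rho_h>\kappa$, there is $\epsilon>0$ such that $P(\hat\varrho>b+\epsilon,\ \hat\gamma^2>\epsilon)\to1$.
2. If $2\sum_{h\ge1}r_c^h\rho_h<\kappa$, then $\hat\varrho\to b$ and $\hat\gamma\to0$ in probability.

**Remark 2.1.** The statistic uses only lag one, but its transition depends on every lag. Suppose that there are finitely many segments, with positive limiting proportions, and that $\alpha^{\star\top}\Delta\alpha^\star\to\lambda$. Then $\rho_h=\lambda/(1+\lambda)$ for all $h$, and the transition is at $\lambda=\sqrt{c/(2-c)}$. For $c<1/2$, estimating the direction from the odd observations replaces $c$ by $2c$. This raises the transition to $\lambda=\sqrt{c/(1-c)}$.

## 3 Weighted Test for Change Points

### 3.1 The Test Statistic Construction

The pooled noise covariance gives $X_jX_j^\top$ the weight $1-\cos t_j$. We allow other weights. For a positive continuous function $w$ on $[0,\pi]$, let
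$$Q_n(w)=\frac1n\sum_j\frac{X_jX_j^\top}{w(t_j)},\qquad R_n(w)=\max_\alpha\left\{\frac{\alpha^\top M_n\alpha}{\alpha^\top Q_n(w)\alpha}\right\}^{1/2}.$$
This statistic is unchanged by invertible affine maps of the observations. With $\ell_n=2\sqrt{\log(2n)}$, its critical value is
$$k_n(w)=\frac{\{\sum_jw(t_j)\}^{1/2}+\ell_n\max_jw(t_j)^{1/2}}{\sqrt{n-D-2}-\ell_n}.$$
We set $k_n(w)=\infty$ if $n-D-2\le\ell_n^2$. Fix a sequence $w_1,w_2,\dots$ of positive continuous functions that is uniformly dense among all such functions.

> **Algorithm 1** (Weighted adjacent deviation test)
>
> 1. Compute $X_1,\dots,X_{n-1}$ and $M_n$.
> 2. For $m=1,\dots,n$, compute $R_n(w_m)$ from a $D\times D$ generalized eigenvalue problem.
> 3. Reject $H_0$ if $R_n(w_m)\ge k_n(w_m)$ for some $m\le n$.

### 3.2 Size and Power

**Theorem 3.1.** Algorithm 1 has size at most $1/n$. Suppose that there are directions $\alpha_n$ with $\rho_{h,n}(\alpha_n)\to\rho_h$ for every $h\ge1$, and that
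$$2\sum_{h\ge1}\rho_h^2>\kappa, \tag{3.1}$$
where the sum may be infinite. Then the power of Algorithm 1 tends to one.

**Remark 3.1.** Since $2\sum_hr_c^{2h}=\kappa$, the Cauchy–Schwarz inequality shows that the condition in Theorem 2.2(1) implies (3.1). In the setting of Remark 2.1, the sum in (3.1) diverges for every $\lambda>0$. The positive threshold of the sample ratio therefore disappears.

## 4 Detection Boundaries

### 4.1 Unrestricted Number of Changes

For $z<1$ and $k=1,2$, let $I_k(z)=\int(\cos t-z)_+^k$. The equation $I_1(z)^2/I_2(z)=1-c$ has a unique solution $z_c$. Define
$$\rho_*(c)=z_c+I_2(z_c)/I_1(z_c).$$

**Theorem 4.1.** Fix $\rho\in(0,1)$, and consider all parameters satisfying Assumptions 2.1–2.3 with $\varrho\ge\rho$.

1. If $\rho>\rho_*(c)$, Algorithm 1 detects this class.
2. If $\rho<\rho_*(c)$, the class is undetectable, even with $q_n=1$.

For $c\le1/3$, we have $\rho_*(c)=\sqrt{c/\{2(1-c)\}}$.

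**Remark 4.1.** At $c=1/4$, pure noise produces $\hat\varrho\approx0.661$, while the boundary is about $0.408$. Population ratios well below the spurious sample value can thus be detected. For $c>1/3$, the least favorable spectrum vanishes at high frequencies, as in Pinsker (1980). The priors in the lower bound change the mean at every step. The next two classes contain constant stretches.

### 4.2 Switching Between Two States

Let $s_1,s_2,\dots$ be a stationary Markov chain on $\{-1,1\}$ that switches with a fixed probability $p\in(0,1)$. Conditionally on the chain, let Assumption 2.1 hold with
$$\mu_i=\mu_0+s_i\delta,\qquad \delta^\top\Sigma^{-1}\delta=\theta/(1-\theta),$$
where $\theta\in(0,1)$ is fixed. The signal fraction tends to $\theta$. Consider the class of these laws as $\mu_0$, $\delta$ and $\Sigma$ vary.

**Theorem 4.2.** Algorithm 1 detects this class if
$$\theta^2\,\frac{(1-2p)^2}{2p(1-p)}>\kappa. \tag{4.1}$$
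If the reverse strict inequality holds, $p\le1/10$ and $\theta\le1/3$, the class is undetectable.

**Remark 4.2.** For $c=1/4$ and $p=0.05$, the exact threshold is $\theta\approx0.198$. By Theorem 2.2, the ADS direction becomes informative at $\theta\approx0.323$. The direction estimated from the odd observations does so only at $\theta\approx0.569$.

### 4.3 Minimum Spacing

**Theorem 4.3.** Fix $L\ge2$ and $\theta\in(0,1)$. Consider all parameters satisfying Assumptions 2.1–2.3 with $\vartheta\ge\theta$ and all segments of length at least $L$.

1. If $\theta^2(L-1)>(2+1/L)\kappa$, Algorithm 1 detects this class.
2. If $\theta^2(L-1)<\kappa$, $L\ge9$ and $\theta<1/3$, the class is undetectable.

**Remark 4.3.** The lower bound places the changes on a known grid. Its constant is that of the known-design transition (Bao et al., 2019; Johnstone and Onatski, 2020). Part 1 shows that arbitrary unknown locations cost at most a factor $\sqrt{2+1/L}$ in $\theta$ relative to that constant.

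## 5 Conclusion

Under Assumptions 2.1–2.3, a single affine-invariant test is consistent once the squared lag ratios of one projection satisfy (3.1). This condition yields the exact boundary in Theorem 4.1, and in the stated range of Theorem 4.2.

Several questions remain. The proofs use Gaussian noise, independence over time and a common covariance, and they do not treat the critical values themselves. The exact constant under minimum spacing is open, as is the switching threshold outside the stated range. Finally, the power guarantee is asymptotic. In finite samples, the power will depend on which weights come first in the sequence.

## Supplementary Material: Proofs

Put $N=n-1$, and let $X$ be the $N\times D$ matrix with rows $X_j^\top$. The letter $Z$ denotes an $N\times d$ standard Gaussian matrix, and $\operatorname{col}$ denotes column space. Under $H_0$, $\operatorname{col}X$ has the law of $\operatorname{col}Z$ with $d=D$.

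### S.1 Random Subspaces

**Lemma S.1.** Let $W$ be positive definite and put $R=\max\{\|y\|:y\in\operatorname{col}Z,\ y^\top W^{-1}y\le1\}$. For $0<\ell<\sqrt{N-d-1}$,
$$P(R\ge k)\le4e^{-\ell^2/2},\qquad k=\frac{\sqrt{\operatorname{tr}W}+\ell\|W\|^{1/2}}{\sqrt{N-d-1}-\ell}.$$

*Proof.* The space $\operatorname{col}Z$ has the law of the kernel of an $(N-d)\times N$ standard Gaussian matrix $\Gamma$. Let $g\in\mathbb R^{N-d}$ and $g'\in\mathbb R^N$ be independent standard Gaussian vectors. The Gaussian min–max theorem (Gordon, 1988; Thrampoulidis et al., 2015) gives, for compact $T\subset\mathbb R^N$,
$$P\Big(\min_{y\in T}\|\Gamma y\|=0\Big)\le2P\Big(\min_{y\in T}\{\|y\|\|g\|+y^\top g'\}\le0\Big).$$
Taking $T=\{y:y^\top W^{-1}y\le1,\ \|y\|\ge k\}$ yields $P(R\ge k)\le2P(\|W^{1/2}g'\|\ge k\|g\|)$. Now apply Gaussian concentration to both norms, using $E\|W^{1/2}g'\|\le\sqrt{\operatorname{tr}W}$ and $E\|g\|\ge\sqrt{N-d-1}$. ∎

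For the next lemma, let $d/n\to c$, let $a$ be continuous on $[0,\pi]$, and put $A=\operatorname{diag}\{a(t_j)\}$. Let $y$ be a unit vector, independent of $Z$. Assume that the measure with mass $y_j^2$ at $t_j$ converges weakly in probability to a nonrandom $F$.

Write $\xi_n$ for the largest Rayleigh quotient of $A$ on $\operatorname{col}Z$, and put
$$f_n(x)=\inf_\beta\,(y+Z\beta)^\top(xI-A)(y+Z\beta).$$
For $\omega>\max a$, define
$$G(\omega)=\int\frac1{\omega-a},\qquad G_F(\omega)=\int\frac{dF}{\omega-a},\qquad x(\omega)=\omega-\frac{1-c}{G(\omega)}.$$

**Lemma S.2.** For every $\omega>\max a$, we have $\xi_n\le x(\omega)+o_p(1)$. If also $x'(\omega)>0$, then
$$f_n(x(\omega))\overset p\to\Phi(\omega):=\frac{1-c}{G(\omega)}\left\{1-(1-c)\frac{G_F(\omega)}{G(\omega)}\right\}.$$

*Proof.* Apply Lemma S.1 with $W=(\omega I-A)^{-1}$ and $\ell=\log n$. Since $R^{-2}=\omega-\xi_n$, the first claim follows.

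*Step 1: large $\omega$.* As $\omega\to\infty$, $x(\omega)\sim c\omega$. Take $\omega$ so large that $x=x(\omega)>\max a$. Then $B=xI-A$ has its eigenvalues in a fixed interval $[b_0,b_1]\subset(0,\infty)$, and
$$f_n(x)=y^\top Sy,\qquad S=B-BZ(Z^\top BZ)^{-1}Z^\top B.$$
Let $S_k$ be the same matrix with the column $z_k$ of $Z$ deleted, and put $\tau_k=z_k^\top S_kz_k$. The partial regression formulas give
$$S_k-S=\frac{S_kz_kz_k^\top S_k}{\tau_k},\qquad I-B^{-1}S=\sum_{k=1}^d\frac{z_kz_k^\top S_k}{\tau_k}. \tag{S.1}$$

The matrix $B^{-1/2}S_kB^{-1/2}$ is a projection of rank $N-d+1$, independent of $z_k$. Hence $\|S_k\|\le b_1$, and $\tau_k$ stochastically dominates $b_0\chi^2_{N-d+1}$. In particular, $\|1/\tau_k\|_{L^4}=O(1/n)$.

The first identity in (S.1) and the Efron–Stein inequality now give
$$\|ES_k-ES\|=O(1/n),\qquad \operatorname{Var}(y^\top Sy\mid y)=O(1/n),\qquad \operatorname{Var}(\operatorname{tr}S)=O(n).$$
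Thus $\tau=E\operatorname{tr}S\asymp n$ satisfies $\|\tau_k-\tau\|_{L^2}=O(\sqrt n)$. By Hölder's inequality, uniformly over unit vectors $u,u'$,
$$E\big|(u^\top z_k)(z_k^\top S_ku')(\tau_k^{-1}-\tau^{-1})\big|=O(n^{-3/2}).$$
Taking expectations in the second identity, with $s=d/\tau\asymp1$, we obtain
$$\|ES-(B^{-1}+sI)^{-1}\|=O(n^{-1/2}).$$

Since $\operatorname{tr}(B^{-1}S)=N-d$, it follows that $\int\{1+s(x-a)\}^{-1}\to1-c$. This integral is strictly decreasing in $s$ and equals $1-c$ at $s=1/(\omega-x)$. Therefore $s\to1/(\omega-x)$, and
$$f_n(x)\overset p\to(\omega-x)\int\frac{x-a}{\omega-a}\,dF=\Phi(\omega).$$

*Step 2: continuation.* The harmonic mean $1/G$ is concave, so $x(\cdot)$ is convex. If $x'(\omega)>0$, choose $\omega_1\in(\max a,\omega)$ with $x'(\omega_1)>0$. Then $x(\cdot)$ increases on $(\omega_1,\infty)$. The first claim, applied slightly below $\omega_1$, gives $P\{\xi_n<x(\omega_1)\}\to1$.

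Let the columns of $O$ be an orthonormal basis of $\operatorname{col}Z$. For $x>\xi_n$,
$$f_n(x)=y^\top(xI-A)y-y^\top(xI-A)O(xI-O^\top AO)^{-1}O^\top(xI-A)y.$$
When $\xi_n<x(\omega_1)$, this expression is holomorphic on $\operatorname{Re}x>x(\omega_1)$ and locally bounded, uniformly in $n$.

Any subsequence has a further subsequence along which, almost surely, $\xi_n<x(\omega_1)$ eventually and the limit of Step 1 holds at all large rational arguments. By Vitali's theorem, $f_n$ converges along it to a holomorphic function $f$. The functions $f(x(\cdot))$ and $\Phi$ are real analytic on $(\omega_1,\infty)$ and agree at large rationals. Hence they coincide. ∎

**Lemma S.3.** Suppose that $\rho_{h,n}(\alpha_n)\to\rho_h$ for all $h$, and put $y=X\alpha_n/\|X\alpha_n\|$. There is a matrix $Z$ with $\operatorname{col}Z\subset\operatorname{col}X$ such that $(y,Z)$ satisfies the hypotheses of Lemma S.2, with $\int\cos(ht)\,dF=\rho_h$.

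*Proof.* Choose a $\Sigma$-orthonormal basis of the vectors orthogonal to both the ADS and $\Sigma\alpha_n$. It has $d\ge D-q-1$ elements, so $d/n\to c$. Multiplying $X$ by this basis gives a standard Gaussian matrix $Z$ independent of $X\alpha_n$.

Normalize $\alpha_n^\top\Sigma\alpha_n=1$, so that $E\|X\alpha_n\|^2\ge N$. For each $h\ge0$, the variance of $\sum_j\cos(ht_j)(X_j^\top\alpha_n)^2$ is at most $4E\|X\alpha_n\|^2$. Hence $\sum_j\cos(ht_j)y_j^2\to\rho_h$ in probability for $h\ge1$. Cosine polynomials are dense in $C[0,\pi]$, which gives weak convergence. ∎

### S.2 Proofs of Theorems 2.1 and 2.2

Here $a(t)=\cos t$, and $\hat\varrho$ is the largest Rayleigh quotient of $A$ on $\operatorname{col}X$. We have
$$G(\omega)=(\omega^2-1)^{-1/2},\qquad x(\omega)=\omega-(1-c)\sqrt{\omega^2-1}.$$
Thus $x(1/b)=b$, and $x'(\omega)>0$ for $\omega>1/b$.

*Proof of Theorem 2.1.* We use the following case of the main theorem of Fan and Johnstone (2022). Let $d=D\asymp N$, and let $T$ be a bounded diagonal matrix with entries of either sign. Put
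$$\zeta(s)=\frac1s+\frac1D\sum_j\frac{T_{jj}}{1-sT_{jj}}.$$
Suppose that $s_n>0$ is a local minimizer at which $s_n$, $\zeta''(s_n)$ and all $|1-s_nT_{jj}|$ stay bounded away from zero and infinity. Let $\lambda$ be the largest eigenvalue of $Z^\top TZ/D$ in a small fixed neighborhood of $\zeta(s_n)$. Then $\{2D^2/\zeta''(s_n)\}^{1/3}\{\lambda-\zeta(s_n)\}$ has the real Tracy–Widom limit.

In this proof, write $c$ for $D/n$ and $b$ for $b_n$. Fix $u\in\mathbb R$ and take
$$T=A-xI,\qquad x=b+u\{(1-c)^4/(2bn^2)\}^{1/3}.$$
Then $P(\hat\varrho\le x)=P\{\lambda_{\max}(Z^\top TZ/D)\le0\}$.

Put $v(t)=\{1+s(x-\cos t)\}^{-1}$. Near $(s,x)=(b/(1-c)^2,b)$, Riemann sums give, with errors $O(1/n)$,
$$\frac{\partial^k\zeta}{\partial s^k}=\frac{(-1)^kk!}{s^{k+1}}\Big\{1-\frac1c\int(1-v)^{k+1}\Big\}\quad(k=0,1,2),\qquad \frac{\partial\zeta}{\partial x}=-\frac1c\int v^2.$$
At that point, $v=(1-c)^2/(1-b\cos t)$. Differentiating $G$ yields $\int v=\int v^2=1-c$ and $\int v^3=(1-c)(1+b^2/2)$. Up to $O(1/n)$, the values there are
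$$\zeta=\zeta_s=0,\qquad \zeta_{ss}=\frac{(1-c)^7}{cb},\qquad \zeta_x=-\frac{1-c}c.$$

The implicit function theorem gives a local minimizer $s_n$ that meets the stated conditions, with $\zeta(s_n)=-(1-c)(x-b)/c+O(1/n)$. Consequently $-\{2D^2/\zeta''(s_n)\}^{1/3}\zeta(s_n)\to u$. By Lemma S.2, $\lambda_{\max}(Z^\top TZ/D)\le o_p(1)$. So this eigenvalue equals $\lambda$ with probability tending to one, and the result follows. ∎

*Proof of Theorem 2.2.* Since $\Sigma\alpha^\star$ spans the ADS, Lemma S.3 applies with $d=D-1$, and
$$X\hat\alpha=\hat\gamma X\alpha^\star+Z\beta,\qquad \hat\gamma^2+\|\beta\|^2=1.$$
Theorem 2.1 gives $\xi_n\to b$ in probability. With probability tending to one, $\|X\alpha^\star\|$ and all singular values of $Z$ lie between two positive constants times $\sqrt n$.

The Poisson kernel identity
$$(1/b-\cos t)^{-1}=G(1/b)\Big\{1+2\sum_{h\ge1}r_c^h\cos(ht)\Big\}$$
shows that $\Phi(1/b)$ has the sign of $\kappa-2\sum_hr_c^h\rho_h$.

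In case 1, choose $\omega>1/b$ with $\Phi(\omega)<0$. By Lemma S.2, $\hat\varrho>x(\omega)>b$ with probability tending to one. The Rayleigh quotient is Lipschitz on the unit sphere, so $\hat\varrho\le\xi_n+C|\hat\gamma|$ with probability tending to one. This bounds $|\hat\gamma|$ from below.

In case 2, $\Phi(\omega)\ge\Phi(1/b)/2>0$ for all $\omega>1/b$ close to $1/b$. For such $\omega$, with probability tending to one, $\xi_n<x(\omega)$ and
$$\{x(\omega)-\hat\varrho\}\|X\hat\alpha\|^2\ge\hat\gamma^2\|X\alpha^\star\|^2f_n(x(\omega))\ge0.$$
Since $\hat\varrho\ge\xi_n$, we obtain $b-o_p(1)\le\hat\varrho\le x(\omega)$ and $\hat\gamma^2\le C\{x(\omega)-b\}+o_p(1)$. The constant $C$ does not depend on $\omega$. Let $\omega\downarrow1/b$. ∎

### S.3 Proof of Theorem 3.1

Under $H_0$, apply Lemma S.1 with $W=\operatorname{diag}\{w_m(t_j)\}$. Each of the $n$ comparisons rejects with probability at most $n^{-2}$, which proves the size bound.

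Under the alternative, take $y$, $Z$ and $F$ from Lemma S.3. Let
$$\phi(t)=2\sum_{h=1}^H(1-h/H)\rho_h\cos(ht),\qquad V=\int\phi^2=2\sum_{h=1}^H(1-h/H)^2\rho_h^2.$$
Positivity of the Fejér kernel gives $\phi\ge-1$. Also $\int\phi\,dF\ge V$. By (3.1), $V>\kappa$ for large $H$.

Choose $\eta$ with $\kappa/V<\eta<\sqrt{\kappa/V}$. Then $w=1+\eta\phi$ is positive, with $\int w=1$ and $\int w^2<1+\kappa<\int w\,dF$. Since $1+\kappa=1/(1-c)$,
$$(1-c)\int w^2<\Big(\int w\Big)^2,\qquad (1-c)\int w\,dF>\int w. \tag{S.2}$$
These inequalities are strict, so they also hold for some fixed member of the dense sequence. Call that member $w$ from now on.

Apply Lemma S.2 with $a=-1/w$. The two inequalities in (S.2) say that $x'(0)>0$ and $\Phi(0)<0$. Choose a small $\omega>0$ with $\Phi(\omega)<0$ and $x(0)<x(\omega)<0$.

The largest Rayleigh quotient of $A$ on $\operatorname{col}X$ is $-R_n(w)^{-2}$. It exceeds $x(\omega)$ with probability tending to one. On that event,
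$$R_n(w)^2>\frac1{|x(\omega)|}>\frac1{|x(0)|}=\frac{\int w}{1-c}=\lim_nk_n(w)^2.$$
Hence the power tends to one. ∎

### S.4 Second Moment Bounds

Let $P_0$ be the law under which the $Y_i$ are independent $\mathcal N(0,I)$. Each prior below uses a uniformly random unit vector $v\in\mathbb R^D$. Write $\Lambda_v$ for the likelihood ratio to $P_0$ given $v$, averaged over the rest of the prior. For two directions, put $u=v^\top v'$.

**Lemma S.4.** Suppose that a prior gives a class probability tending to one, and that for some $c_0<c$ and all large $n$,
$$E_0(\Lambda_v\Lambda_{v'})\le C(1-u^2)^{-nc_0/2}. \tag{S.3}$$
Then the class is undetectable.

*Proof.* For independent uniform directions, $u^2\sim\operatorname{Beta}\{1/2,(D-1)/2\}$. The second moment of the mixture likelihood ratio is therefore at most
$$C\,\frac{\mathrm B\{1/2,(D-1-nc_0)/2\}}{\mathrm B\{1/2,(D-1)/2\}}\to C(1-c_0/c)^{-1/2}.$$
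By the Cauchy–Schwarz inequality, along any subsequence on which the size tends to zero, the average power also tends to zero. The two errors cannot both vanish. ∎

We will use Bernoulli's inequality in the form
$$1-sx\ge(1-x)^s,\qquad s,x\in[0,1). \tag{S.4}$$

**Lemma S.5.** Let $s$ be a random sign sequence and $s'$ an independent copy. Suppose that $\chi>1$, $\nu>0$ and, uniformly for $\beta$ in bounded sets,
$$\log E\exp\Big(\beta\sum_{i=1}^ns_is_i'\Big)\le\frac{n\chi\beta^2}{1+\sqrt{1+\nu^2\beta^2}}+O(1). \tag{S.5}$$
Let $\theta\in(0,1)$ satisfy $(\chi-1)\theta^2<\kappa$ and $\nu\ge2+2(\chi-1)\theta$. Then there is a prior with $\mu_i=s_i\delta$ and $\delta^\top\Sigma^{-1}\delta=\theta/(1-\theta)$ that satisfies (S.3).

*Proof.* Put
$$V=1+(\chi-1)\theta^2,\qquad c_0=1-1/V<c,\qquad \eta=\theta/V,\qquad \gamma=c_0+\eta.$$
Take $\delta=\sqrt\eta\,v$ and $\Sigma=I-\gamma vv^\top$, with $v$ independent of $s$. Since $1-\gamma=(1-\theta)/V$, the signal has the required size. Direct calculation gives
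$$\gamma^2-2\gamma\eta+\chi\eta^2=c_0,\qquad \gamma/\eta=1+(\chi-1)\theta\le\nu/2. \tag{S.6}$$

Write $x=u^2$. Given the signs, Gaussian integration shows that observation $i$ contributes the factor
$$(1-\gamma^2x)^{-1/2}\exp\left\{\frac{\eta(us_is_i'-\gamma x)}{1-\gamma^2x}\right\}$$
to $E_0(\Lambda_v\Lambda_{v'})$. Apply (S.5) with $\beta=\eta u/(1-\gamma^2x)$, which is bounded. Because $\nu\eta\ge2\gamma$,
$$1+\sqrt{1+\nu^2\beta^2}\ge1+\frac{1+\gamma^2x}{1-\gamma^2x}=\frac2{1-\gamma^2x}.$$
Using (S.6), we obtain, up to an additive $O(1/n)$,
$$\frac2n\log E_0(\Lambda_v\Lambda_{v'})\le-\log(1-\gamma^2x)+\frac{(c_0-\gamma^2)x}{1-\gamma^2x}\le-\log(1-c_0x).$$
The last step is the tangent inequality at $t=\gamma^2$ for the convex function $t\mapsto-\log(1-tx)$. Now apply (S.4). ∎

### S.5 Proofs of Theorems 4.1–4.3

All lag ratios lie in $[-1,1]$. Every sequence of alternatives and directions therefore has a subsequence along which all of them converge. To show that Algorithm 1 detects a class, it suffices to check (3.1) for such limits.

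*Proof of Theorem 4.1.* Let $I_0=\int1\{\cos t>z\}$. Then $I_1'=-I_0$, $I_2'=-2I_1$ and $I_1^2<I_0I_2$. Hence $I_1^2/I_2$ decreases strictly from $1$ to $0$, and $z_c$ is unique. For $z\le-1$ we have $I_1=-z$ and $I_2=z^2+1/2$, which gives the formula for $c\le1/3$. From now on $z=z_c$.

For part 1, choose directions attaining $\varrho$, so that $\rho_1\ge\rho$. If $\sum_h\rho_h^2=\infty$, then (3.1) holds. Otherwise $F$ has a density $f$ with $\int f^2=1+2\sum_h\rho_h^2$, and
$$\Big(I_2\int f^2\Big)^{1/2}\ge\int f(t)(\cos t-z)_+\ge\rho-z>I_2/I_1.$$
Thus $\int f^2>I_2/I_1^2=1+\kappa$, which is (3.1).

For part 2, put $f_*=(\cos t-z)_+/I_1$. Then $\int f_*=1$, $\int f_*\cos t=\rho_*(c)$ and $\int f_*^2=1+\kappa$. Let $[0,\tau]$ be its support. Since $\tan(\tau/2)\ge\tau/2$ and $\cos\tau\ge z$,
$$\frac{I_2}{I_1}>\frac{I_1}{I_0}=\frac{\sin\tau}\tau-z\ge\frac{1+\cos\tau}2-z\ge\frac{1-z}2.$$
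This says that $\max f_*<2\int f_*^2$. For small $\epsilon>0$, the function $f=(1-\epsilon)f_*+\epsilon$ and the number $V=\int f^2$ therefore satisfy
$$\int f\cos t>\rho,\qquad V<1+\kappa,\qquad \epsilon\le f<2V.$$

Take $\Sigma=I-(1-\epsilon/V)vv^\top$ and $\mu_i=m_iv$. Let the orthonormal cosine coefficients of $(m_i)$ be independent $\mathcal N(0,\{f(t_j)-\epsilon\}/V)$ for $0\le j<n$, where $j=0$ is the constant term. Then $q\le1$. By the law of large numbers, $\rho_{1,n}(v)\to\int f\cos t>\rho$ in prior probability.

Given $v$, the cosine coefficients of the data are independent $\mathcal N(0,I+d_jvv^\top)$, where $d_j=f(t_j)/V-1\in(-1,1)$. Gaussian integration and (S.4) give
$$E_0(\Lambda_v\Lambda_{v'})=\prod_j(1-d_j^2u^2)^{-1/2}\le(1-u^2)^{-\sum_jd_j^2/2}.$$
Finally, $n^{-1}\sum_jd_j^2\to1-1/V<c$, so Lemma S.4 applies. ∎

*Proof of Theorem 4.2.* Put $r=1-2p$. By (2.1) and the ergodic theorem, $\rho_{h,n}(\Sigma^{-1}\delta)\to\theta r^h$ for all $h$, for almost every path of the chain. Condition (3.1) is then (4.1). Theorem 3.1 and dominated convergence prove the first claim.

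For the second claim, $s_is_i'$ is a stationary Markov chain with switching probability $p_2=2p(1-p)$. Its transition matrix $Q$ is positive semidefinite and fixes $\mathbf 1$. Hence
$$E\exp\Big(\beta\sum_is_is_i'\Big)=\tfrac12\mathbf 1^\top\{Q^{1/2}\operatorname{diag}(e^\beta,e^{-\beta})Q^{1/2}\}^n\mathbf 1\le e^{n\psi(\beta)},$$
where the top eigenvalue of the matrix in braces is
$$e^{\psi(\beta)}=(1-p_2)\cosh\beta+\{(1-p_2)^2\sinh^2\beta+p_2^2\}^{1/2}.$$

Differentiating $\coth\beta-1/\beta=\sum_{j\ge1}2\beta/(\beta^2+\pi^2j^2)$ gives
$$\sinh^{-2}\beta\ge\beta^{-2}-1/3. \tag{S.7}$$
Put $\chi=(1-p_2)/p_2$ and $\nu^2=\chi^2-1/3$. For $\beta>0$,
$$\psi'(\beta)=\frac{\chi}{\sqrt{\chi^2+\sinh^{-2}\beta}}\le\frac{\chi\beta}{\sqrt{1+\nu^2\beta^2}}.$$
Since $\psi$ is even and $\psi(0)=0$, integration proves (S.5).

We have $\chi-1=(1-2p)^2/\{2p(1-p)\}$, so $(\chi-1)\theta^2<\kappa$ by hypothesis. If $p\le1/10$, then $\chi\ge41/9$. With $\theta\le1/3$, this gives
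$$\nu\ge\chi-\frac1{3\chi}\ge\frac{4+2\chi}3\ge2+2(\chi-1)\theta.$$
Lemmas S.5 and S.4 complete the proof. ∎

*Proof of Theorem 4.3.* Choose $\alpha_n$ attaining $\vartheta$. For $h\le L$, a lag-$h$ difference of the extended means crosses at most one change, and each change is crossed $h$ times. This linearity in the lag also underlies the estimator of Müller and Stadtmüller (1999). By (2.1), for some bounded sequence $a_n$,
$$\rho_{h,n}(\alpha_n)=\vartheta(1-ha_n)+O(1/n),\qquad 1\le h\le L.$$
Every limit therefore satisfies
$$2\sum_h\rho_h^2\ge2\theta^2\min_a\sum_{h=1}^L(1-ha)^2=\theta^2\frac{L(L-1)}{2L+1}.$$
This proves part 1.

For part 2, choose $\theta'\in(\theta,1/3]$ with $\theta'^2(L-1)<\kappa$. Divide the indices into blocks of length $L$, merging any remainder into the last block. Give the blocks independent uniform signs.

The left side of (S.5) is then at most $(n/L)\log\cosh(L\beta)+L|\beta|$. By (S.7), for $\beta>0$,
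$$\tanh(L\beta)\le\frac{L\beta}{\sqrt{1+2L^2\beta^2/3}}.$$
Integration gives (S.5) with $\chi=L$ and $\nu=L\sqrt{2/3}$. For $L\ge9$ we have $\nu\ge(4+2L)/3$, so Lemma S.5 applies with $\theta'$. Under its prior, all segments have length at least $L$, and $\vartheta\to\theta'>\theta$ in probability. Lemma S.4 finishes the proof. ∎

## References

Aue, A., Rice, G. and Sönmez, O. (2018). Detecting and dating structural breaks in functional data without dimension reduction. *J. R. Stat. Soc. B* 80.

Bao, Z., Hu, J., Pan, G. and Zhou, W. (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. *Ann. Statist.* 47.

Berkes, I., Gabrys, R., Horváth, L. and Kokoszka, P. (2009). Detecting changes in the mean of functional observations. *J. R. Stat. Soc. B* 71.

Davis, D., Díaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv preprint.

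Dudeja, R., Bakhshizadeh, M., Ma, J. and Maleki, A. (2020). Analysis of spectral methods for phase retrieval with random orthogonal matrices. *IEEE Trans. Inform. Theory* 66.

Fan, Z. and Johnstone, I. M. (2022). Tracy–Widom at each edge of real covariance and MANOVA estimators. *Ann. Appl. Probab.* 32.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317.

Johnstone, I. M. and Onatski, A. (2020). Testing in high-dimensional spiked models. *Ann. Statist.* 48.

Karagulyan, V. and Ndaoud, M. (2024). Adaptive mean estimation in the hidden Markov sub-Gaussian mixture model. arXiv preprint.

Li, H. (2026). Detecting structural changes in high-dimensional multivariate regression models. arXiv:2609.28462.

Li, Z., Wang, Q. and Yao, J. (2017). Identifying the number of factors from singular values of a large sample auto-covariance matrix. *Ann. Statist.* 45.

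Maillard, A., Loureiro, B., Krzakala, F. and Zdeborová, L. (2020). Phase retrieval in high dimensions: statistical and computational phase transitions. *NeurIPS* 33.

Mondelli, M. and Montanari, A. (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* 19.

Müller, H.-G. and Stadtmüller, U. (1999). Discontinuous versus smooth regression. *Ann. Statist.* 27.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.

Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electron. J. Stat.* 17.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.

Ramsay, J. O. and Silverman, B. W. (2005). *Functional Data Analysis*, 2nd ed. Springer.

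Switzer, P. and Green, A. A. (1984). Min/max autocorrelation factors for multivariate spatial imagery. Technical report, Stanford University.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT* 28.

Yu, L., Feng, L. and Zhu, X. (2025). Functional change point detection via adjacent deviation subspace. arXiv:2506.15143.

Zhang, Y. and Weinberger, N. (2022). Mean estimation in high-dimensional binary Markov Gaussian mixture models. *NeurIPS* 35.

Zhao, P. and Feng, L. (2026). Adaptive ridge-regularized Hotelling change-point tests for functional data. arXiv:2607.16976.
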